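\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{An Elementary Proof of the Complexity of Zero-Order Stochastic
Conditional Gradient Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Analysis of ZO-SCGS}
\institute{}
\maketitle

\begin{abstract}
Lobanov, Anikin, Gasnikov, Gornov and Chukanov introduced ZO-SCGS, a
gradient-free Frank--Wolfe type method for non-smooth stochastic convex
problems, and stated its iteration and oracle complexity in $l_p$ norms. We
give a short proof that uses only calculus and elementary inequalities. It
needs no concentration of measure, no Poincar\'e inequality and no quoted
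convergence theorem. For $p=2$ it proves their theorem as printed. For every
$p\neq2$ we show that the printed statement is false, because the inner
procedure of the method is Euclidean. For $1\le p<2$ we change the prox
function of that procedure, and the same proof then gives the claimed rates,
with the original parameters and no extra logarithm.
\end{abstract}

\section{Introduction}
The Frank--Wolfe method \cite{FW} replaces projections by linear minimization.
Conditional gradient sliding \cite{LZ} uses it to solve the subproblems of an
accelerated method. Lobanov et al.\ \cite{Source} run sliding with two-point
gradient estimates and call the result Zero-Order Stochastic Conditional
Gradient Sliding (ZO-SCGS). In the notation of Section~\ref{sec:setup}, their
Theorem~1 says that expected accuracy $\varepsilon$ is reached after
\begin{equation}\label{eq:rates}
N=\mathcal O\Big(\frac{d^{1/4}\sqrt{MM_2}\,D}{\varepsilon}\Big),\qquad
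T=\mathcal O\Big(\frac{\min\{q,\ln d\}\,d^{2-2/p}M_2^2D^2}{\varepsilon^2}\Big)
\end{equation}
iterations and oracle calls, respectively.

Their proof substitutes a quoted smoothness bound and a quoted variance bound
into a quoted convergence theorem, and the work lies in those three results.
Here we prove everything directly.

\subsection{Our Contributions}
\begin{itemize}
\item[$\bullet$] For $p=2$ we prove the theorem of \cite{Source} as printed.
The whole argument consists of the divergence theorem
(Lemma~\ref{lem:smooth}), an integral along a half circle
(Lemma~\ref{lem:circle}) and a telescoping sum (Appendix~\ref{app:main}).
\item[$\bullet$] We show that $p=2$ is the only case in which the printed
theorem holds (Proposition~\ref{prop:false}).
\item[$\bullet$] For $1\le p<2$ we recover \eqref{eq:rates} by changing only
the prox function. For $p<8/7$ and low accuracy, rounding the batch sizes adds
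$2N$ to $T$; Remark~\ref{rem:round} removes this term in expectation.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup}
fixes the setting. Section~\ref{sec:main} contains the lemmas and the theorem.
Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:concl}
concludes. Appendix~\ref{app:main} proves the theorem.
Appendices~\ref{app:prox} and~\ref{app:false} concern only $p\ne2$.

\section{Related Works}\label{sec:related}
\textbf{Conditional gradient methods.}\quad Sliding is due to Lan and Zhou
\cite{LZ}. The parameter schedule of \cite{Source} matches the one in
\cite[Theorem~4.19]{Braun}. Our one-step inequality and its summation follow
the standard analysis of \cite{Lan,LZ}, specialized to this schedule. Bregman
prox functions in accelerated stochastic methods are also standard \cite{Lan}.

\smallskip\noindent
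\textbf{Gradient-free methods.}\quad The gradient formula \eqref{eq:stokes}
goes back to \cite{NY,FKM}. Reading smoothness off such a formula is familiar
from Gaussian smoothing \cite{NS}. The smoothness bound used in \cite{Source}
comes instead from \cite{Gasnikov}, which follows \cite{DBW} in estimating the
overlap of two balls. The variance bound comes from \cite{Alashqar} and builds
on the argument of Shamir \cite{Shamir}, which uses concentration on the
sphere. Recent Euclidean treatments \cite{Abronin,Dorn} shorten that step with
the spherical Poincar\'e inequality. We adapt the rotation argument of Maurey
and Pisier \cite{Pisier}, and keep Shamir's use of a fourth moment.

For $p=1$, the bounds of \cite{Shamir,Gasnikov} carry more logarithms than
\eqref{eq:rates}. Akhavan et al.\ \cite{Akhavan} save a logarithm by changing
the randomization. We keep the randomization and average coordinatewise, in
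the spirit of the analysis of exponential weights in \cite{Auer}. Adding the
samples of a batch one at a time to a squared norm is a standard device
\cite{JN}.

\section{Setup}\label{sec:setup}
Let $Q\subset\R^d$ be convex and compact. The problem is
\begin{equation}\label{eq:problem}
f^*=f(x_*)=\min_{x\in Q}f(x),\qquad f(x)=\E_\xi f(x,\xi).
\end{equation}
\begin{definition}[Gradient-free oracle]
A call at $(x,\xi)$ returns $f(x,\xi)+\delta(x)$, where
$|\delta(x)|\le\Delta$.
\end{definition}
The algorithm and the proof in \cite{Source} use exact values, that is,
$\Delta=0$. We do the same and treat $\Delta>0$ in Remark~\ref{rem:noise}.

\subsection{Assumptions}
Let $1\le p\le2$, as in \cite{Gasnikov}. Let $Q_\gamma$ be the closed Euclidean
$\gamma$-neighbourhood of $Q$, which contains all query points.

\smallskip\noindent\textbf{Assumption 1 (Lipschitz continuity).}
\emph{On $Q_\gamma$, the function $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz for
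$\|\cdot\|_p$ and $M_2(\xi)$-Lipschitz for $\|\cdot\|_2$, with
$\E M(\xi)^2\le M^2$ and $\E M_2(\xi)^2\le M_2^2$.}

\smallskip\noindent\textbf{Assumption 2 (Convexity).}
\emph{The mean $f$ is convex on $Q_\gamma$.}

\smallskip
Thus $f$ has Lipschitz constants $M$ and $M_2$. Since
$\|\cdot\|_2\le\|\cdot\|_p$, we take $M\le M_2$, with equality for $p=2$.

We extend $f$ to $\R^d$ by $\inf_{y\in Q_\gamma}\{f(y)+M\|x-y\|_p\}$, which
keeps the constant $M$. By such an extension followed by convolution, every
Lipschitz function is a uniform limit of smooth functions with the same
constant. So we may assume smoothness when proving a statement that uses only
one Lipschitz constant and survives uniform limits.

\subsection{Notation}
Put $1/p+1/q=1$ and
\[
D=\max_{x,y\in Q}\|x-y\|_p,\qquad \kappa=\min\{q,\ln d\},\qquad
\gamma=\frac{\varepsilon}{2M_2},\qquad L=\frac{\sqrt d\,M}{\gamma}.
\]
We assume $d\ge2$, so that $\kappa\ge\ln2$. We also assume
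$\varepsilon\le MD$, since otherwise every point of $Q$ is an
$\varepsilon$-solution. Then $LD\ge2M$. The origin is placed at the starting
point $x_0\in Q$.

The vector $e$ is uniform on the unit sphere of $\R^d$ and independent of
$\xi$. Splitting a standard Gaussian vector into its length and direction
gives
\begin{equation}\label{eq:moments}
\E\ip{e}{h}^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\,\|h\|_2^{2j}.
\end{equation}

\section{Main Result}\label{sec:main}
\subsection{Proof intuition}
An accelerated step on a smoothed objective makes two errors, one from
curvature and one from sampling. Three quarters of the prox term pay for the
first, and the remaining quarter controls the second. For $p=2$ both parts are
squared Euclidean distances. For $p<2$ we choose each part to fit its own
error.

\subsection{Smooth approximation}
Let $f_\gamma(x)=\E f(x+\gamma\tilde e)$, where $\tilde e$ is uniform in the
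Euclidean unit ball.

\begin{lemma}\label{lem:smooth}
On $Q$, the function $f_\gamma$ is convex and
$f\le f_\gamma\le f+\varepsilon/2$. On $\R^d$,
\begin{equation}\label{eq:stokes}
\nabla f_\gamma(x)=\frac d\gamma\,\E[f(x+\gamma e)\,e],\qquad
\|\nabla f_\gamma(x)-\nabla f_\gamma(y)\|_2\le L\|x-y\|_p .
\end{equation}
\end{lemma}
\begin{proof}
Averaging preserves convexity. Jensen's inequality gives $f\le f_\gamma$, and
the Lipschitz bound gives $f_\gamma\le f+\gamma M_2$. The gradient formula is
the divergence theorem on the unit ball, whose ratio of area to volume is $d$.
For $\|h\|_2=1$, this formula and \eqref{eq:moments} give
\[
\ip{\nabla f_\gamma(x)-\nabla f_\gamma(y)}{h}
\le\frac d\gamma\,M\|x-y\|_p\,\E|\ip eh|\le L\|x-y\|_p ,
\]
as required. \qed
\end{proof}

\subsection{Gradient via $l_2$ randomization}
For $z\in Q$, write the two-point estimate as $G(z,\xi,e)=aZ$, where
\[
Z=\sqrt d\,e,\qquad
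a=\frac{\sqrt d}{2\gamma}\big(f(z+\gamma e,\xi)-f(z-\gamma e,\xi)\big).
\]
By \eqref{eq:stokes} and the symmetry of $e$, we have
$\E G=\nabla f_\gamma(z)$.

\begin{lemma}\label{lem:circle}
For each $\xi$, $(\E_e a^4)^{1/2}\le5M_2(\xi)^2$. Hence
$\E\|G\|_2^2\le5dM_2^2$.
\end{lemma}
\begin{proof}
We may assume that $f(\cdot,\xi)$ is smooth. Let $e'$ be a uniform unit vector
orthogonal to $e$, and join $e$ to $-e$ by $e_t=e\cos t+e'\sin t$. Then
\[
a=-\frac{\sqrt d}{2}\int_0^\pi\ip{\nabla f(z+\gamma e_t,\xi)}{\dot e_t}\,dt .
\]
Each pair $(e_t,\dot e_t)$ has the law of $(e,e')$. Jensen's inequality, and
\eqref{eq:moments} for $e'$ in dimension $d-1$, give
\[
\E_ea^4\le\frac{\pi^4d^2}{16}\cdot\frac{3M_2(\xi)^4}{d^2-1}\le25M_2(\xi)^4 .
\]
Finally, $\|G\|_2^2=da^2$. \qed
\end{proof}

\subsection{Prox function}
Put $r=\max\{p,4/3\}$, $m=\lceil\kappa/2\rceil$ and $s=2m/(2m-1)$. Note that
$m\le\frac32\kappa$. Define
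\[
\omega=\tfrac34\omega_1+\tfrac14\omega_2,\qquad
\omega_1(x)=\frac{D^{2-r}}{r(r-1)}\|x\|_r^r,\qquad
\omega_2(x)=\tfrac12d^{\frac1m-\frac2q}\|x\|_s^2 .
\]
The convex conjugate of $\omega_2$ is
$\Phi(u)=\frac12d^{\frac2q-\frac1m}\|u\|_{2m}^2$. Let
$V(x,y)=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}$, and define $V_1,V_2$
from $\omega_1,\omega_2$ in the same way. For $p=2$ all of this reduces to
\[
\omega=\omega_1=\omega_2=\Phi=\tfrac12\|\cdot\|_2^2,\qquad
V=V_1=V_2=\tfrac12\|x-y\|_2^2 .
\]

\begin{lemma}\label{lem:prox}
For $x,y,z\in Q$, $u\in\R^d$, $\zeta,t\in\R$ and $G=G(z,\xi,e)$:
\begin{itemize}
\item[(a)] $V(x,y)\le9D^2$;
\item[(b)] $f_\gamma(z+\zeta(x-y))\le f_\gamma(z)
+\zeta\ip{\nabla f_\gamma(z)}{x-y}+L\zeta^2V_1(x,y)$;
\item[(c)] $\E\,\Phi(u+t(G-\E G))\le\Phi(u)+160\,m\,d^{2/q}M_2^2\,t^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For $p=2$, part (a) is clear, (b) follows by integrating the bound in
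\eqref{eq:stokes}, and (c) follows from Lemma~\ref{lem:circle} by expanding
the square. For $p<2$, see Appendix~\ref{app:prox}. \qed
\end{proof}

\subsection{Zero-Order Stochastic Conditional Gradient Sliding Method}
Written in terms of $L$, the parameters of \cite[Theorem~1]{Source} are
\begin{equation}\label{eq:param}
\begin{gathered}
\zeta_k=\frac3{k+3},\qquad \eta_k=\frac{4L}{k+3},\qquad
\beta_k=\frac{LD^2}{(k+1)(k+2)},\\
B_k=\lceil b_k\rceil,\qquad
b_k=\frac{\kappa d^{1-2/p}(k+3)^3\varepsilon^2}{(MD)^2}
=\frac{4\kappa d^{2/q}M_2^2(k+3)^3}{(LD)^2}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{ZO-SCGS with prox function $\omega$}\label{alg}
\begin{algorithmic}[1]
\State $y_0\gets x_0$
\For{$k=1,\dots,N$}
\State $z_k\gets(1-\zeta_k)x_{k-1}+\zeta_ky_{k-1}$
\State $g_k\gets$ the mean of $B_k$ independent samples of $G(z_k,\xi,e)$
\State $y_k\gets\mathrm{CG}(\varphi,y_{k-1},\beta_k)$, where
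$\varphi(u)=\ip{g_k}{u}+\eta_kV(u,y_{k-1})$
\State $x_k\gets(1-\zeta_k)x_{k-1}+\zeta_ky_k$
\EndFor
\Procedure{CG}{$\varphi,u,\beta$}
\Loop
\State choose $v\in\argmin_{v\in Q}\ip{\nabla\varphi(u)}{v}$
\State \textbf{if} $\ip{\nabla\varphi(u)}{u-v}\le\beta$ \textbf{then return} $u$
\State $u\gets$ the minimizer of $\varphi$ on the segment $[u,v]$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

With $\omega=\frac12\|\cdot\|_2^2$, and in particular for $p=2$,
Algorithm~\ref{alg} is the method of \cite{Source}. The procedure CG makes no
gradient-free oracle calls. It stops because $\nabla\varphi$ is uniformly
continuous on $Q$, so that each failed test is followed by a decrease of
$\varphi$ by at least a fixed positive amount.

\begin{theorem}\label{thm}
Let $1\le p\le2$, and let Assumptions 1 and 2 hold. Then Algorithm~\ref{alg}
with the parameters \eqref{eq:param} satisfies, for every $N\ge1$,
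\begin{equation}\label{eq:bound}
\E f(x_N)-f^*\le\frac\varepsilon2+\frac{291\,LD^2}{(N+2)(N+3)} .
\end{equation}
It therefore solves \eqref{eq:problem} to expected accuracy $\varepsilon$ with
\[
N=\mathcal O\Big(\frac{d^{1/4}\sqrt{MM_2}\,D}{\varepsilon}\Big),\qquad
T\le2N+\mathcal O\Big(\frac{\min\{q,\ln d\}\,d^{2-2/p}M_2^2D^2}
{\varepsilon^2}\Big)
\]
iterations and oracle calls, where the constants are absolute. The term $2N$
can be dropped if $p\ge8/7$ or $\varepsilon\le d^{-1/4}M_2D$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The next statement, proved in
Appendix~\ref{app:false}, shows that the method has to be changed when
$p\neq2$.

\begin{proposition}\label{prop:false}
Fix $p\in[1,\infty]$ with $p\ne2$, $\varepsilon\in(0,1)$ and $K>0$. For all
large $d$ there are a convex compact $Q$, a starting point and a deterministic
linear $f$ with $M=M_2=1$ for which the following holds. The method of
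\cite{Source}, with its Euclidean inner procedure and the parameters
\eqref{eq:param}, has $\E f(x_k)-f^*>\varepsilon$ for all
$k\le Kd^{1/4}D/\varepsilon$.
\end{proposition}

\begin{remark}[Rounding]\label{rem:round}
The term $2N$ appears because every iteration makes at least two calls; a
similar restriction on $\varepsilon$ is made in \cite{Gasnikov}. To remove it,
whenever $b_k<1$ take $g_k=G/b_k$ with probability $b_k$, and $g_k=0$
otherwise. This is one unbiased sample with $M_2^2$ replaced by $M_2^2/b_k$ in
Lemma~\ref{lem:prox}(c), so the final bound in \eqref{eq:noise} below is
unchanged. The expected number of calls then satisfies \eqref{eq:rates} for
all $p\in[1,2]$, with no further condition on $\varepsilon$.
\end{remark}

\begin{remark}[Adversarial noise]\label{rem:noise}
The rates persist for $\Delta\le\varepsilon^2/(8\sqrt d\,M_2D)$, the order
stated without proof in \cite{Source}. Indeed, the noise changes $a$ by at
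most $\sqrt d\Delta/\gamma\le\varepsilon/(4D)\le M_2/4$. Thus
$\E_\xi(\E_ea^4)^{1/2}\le10M_2^2$, and Lemma~\ref{lem:prox}(c) holds with its
constant doubled. By \eqref{eq:moments}, the mean $\E G$ moves by at most
$\varepsilon/(4D)$ in Euclidean norm. Centring $\theta$ at the new mean in
Appendix~\ref{app:main} adds at most $\zeta_k\varepsilon/4$ to
\eqref{eq:step}. Since $A_k\zeta_k=A_k-A_{k-1}$ there, \eqref{eq:bound} holds
with $3\varepsilon/4$ and $471$ in place of $\varepsilon/2$ and $291$.
\end{remark}

\section{Discussion}\label{sec:disc}
The shortest earlier route that we know to the case $p=2$ combines a
smoothness lemma, the Poincar\'e inequality as in \cite{Abronin,Dorn}, and the
convergence theorem of \cite{LZ}. Our proof keeps the classical acceleration
step and removes the outside inputs. The formula that gives unbiasedness also
gives smoothness in one line. The two query points are antipodal, so the
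variance follows from the fundamental theorem of calculus, with no spectral or
isoperimetric fact about the sphere. After one choice of weights, every
iteration contributes the same error $\mathcal O(LD^2)$.

For $p<2$, the argument of \cite{Source} inserts $l_p$ constants into a
theorem about a Euclidean method, and Proposition~\ref{prop:false} shows that
its conclusion fails. The usual remedy, a prox function strongly convex for
$\|\cdot\|_p$, costs extra powers of $\kappa$. Splitting the prox function in
two avoids them. To our knowledge, this splitting and
Proposition~\ref{prop:false} are new.

Like the theorem it replaces, Theorem~\ref{thm} counts iterations and function
values. We do not bound the number of linear minimizations in the modified
procedure for $p<2$, and we offer no repair for $p>2$.

\section{Conclusion}\label{sec:concl}
The complexity theorem for ZO-SCGS holds as printed exactly when $p=2$, and in
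that case it follows from two short lemmas and one sum. With a different prox
function, the same sum gives the claimed rates for $1\le p<2$.

\appendix
\section{Proof of Theorem \ref{thm}}\label{app:main}
\textbf{One step.} Put $\rho_k=f_\gamma(x_k)-f_\gamma(x_*)$ and
$R_k=V(x_*,y_k)$. We have $x_k=z_k+\zeta_k(y_k-y_{k-1})$ and
$L\zeta_k=\frac34\eta_k$. Apply Lemma~\ref{lem:prox}(b), and use that the
tangent plane at $z_k$ lies below $f_\gamma$ at $x_{k-1}$ and at $x_*$:
\[
\rho_k\le(1-\zeta_k)\rho_{k-1}
+\zeta_k\big[\ip{\nabla f_\gamma(z_k)}{y_k-x_*}
+\tfrac34\eta_kV_1(y_k,y_{k-1})\big].
\]
The stopping test of CG and the definition of $V$ give
\begin{align*}
\ip{g_k}{y_k-x_*}
&\le\beta_k+\eta_k\ip{\nabla\omega(y_k)-\nabla\omega(y_{k-1})}{x_*-y_k}\\
&=\beta_k+\eta_k\big[R_{k-1}-R_k-V(y_k,y_{k-1})\big].
\end{align*}
When we combine these, the $V_1$ terms cancel. With
$\theta=g_k-\nabla f_\gamma(z_k)$ and $\lambda=\eta_k/4$,
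\begin{equation}\label{eq:step}
\rho_k\le(1-\zeta_k)\rho_{k-1}
+\zeta_k\big[\eta_k(R_{k-1}-R_k)+\beta_k+n_k\big],
\end{equation}
where $n_k=\ip{\theta}{x_*-y_k}-\lambda V_2(y_k,y_{k-1})$.

\smallskip\noindent
\textbf{Sampling error.} For $u=\nabla\omega_2(y_{k-1})$ we have
$V_2(y_k,y_{k-1})=\omega_2(y_k)+\Phi(u)-\ip{u}{y_k}$. The definition of the
conjugate therefore gives
\[
n_k\le\ip{\theta}{x_*}+\lambda\big[\Phi(u-\theta/\lambda)-\Phi(u)\big].
\]
Given the past, $\theta$ is the mean of $B_k$ independent centred samples.
Apply Lemma~\ref{lem:prox}(c) to them one at a time, with
$t=-1/(\lambda B_k)$. By \eqref{eq:param} and $m\le\frac32\kappa$,
\begin{equation}\label{eq:noise}
\E n_k\le\frac{160\,m\,d^{2/q}M_2^2}{\lambda B_k}\le\frac{60\,LD^2}{(k+3)^2}.
\end{equation}

\smallskip\noindent
\textbf{Convergence rate.} Let $A_k=(k+1)(k+2)(k+3)$, so that
$A_k(1-\zeta_k)=A_{k-1}$, and let $w_k=A_k\zeta_k\eta_k$. Multiplying
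\eqref{eq:step} by $A_k$ yields
\[
A_k\E\rho_k\le A_{k-1}\E\rho_{k-1}+w_k\,\E(R_{k-1}-R_k)+183\,LD^2 .
\]
The weights $w_k=12L(k+1)(k+2)/(k+3)$ increase, and $0\le R_k\le9D^2$. Hence
\[
\sum_{k=1}^Nw_k(R_{k-1}-R_k)\le9D^2w_N\le108(N+1)LD^2 .
\]
Also $A_0\rho_0\le6MD\le3LD^2$. Summing over $k$ gives
$A_N\E\rho_N\le291(N+1)LD^2$. By Lemma~\ref{lem:smooth},
$f(x_N)-f^*\le\rho_N+\varepsilon/2$, and \eqref{eq:bound} follows.

\smallskip\noindent
\textbf{Iterations and oracle calls.} Take
$N=\lceil(582\,LD^2/\varepsilon)^{1/2}\rceil$. This has the stated order,
because $LD^2/\varepsilon=2\sqrt d\,MM_2D^2/\varepsilon^2\ge1$. Then
\[
T=2\sum_{k=1}^NB_k\le2N+2Nb_N
=2N+\mathcal O\big(\kappa d^{2/q}M_2^2D^2/\varepsilon^2\big).
\]
Finally, $N=\mathcal O(d^{1/4}M_2D/\varepsilon)$ and $M_2D/\varepsilon\ge1$.
So the last term absorbs $2N$ if $2/q\ge1/4$, that is $p\ge8/7$, or if
$M_2D/\varepsilon\ge d^{1/4}$. \qed

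\section{Proof of Lemma \ref{lem:prox} for $p<2$}\label{app:prox}
\textbf{Part (a).} On $Q$ we have $\|x\|_r\le\|x\|_p\le D$, so
$\omega_1\le D^2/(r(r-1))$. If $s\le p$, H\"older's inequality gives
$\omega_2\le D^2/2$. If $s>p$, then $2m<q$, so $2m\ge\ln d$ and $d^{1/m}<8$;
thus $\omega_2\le4D^2$. Each $\omega_i$ is even and homogeneous, of degree
$\alpha=r$ or $\alpha=2$. Therefore
\[
V_i(x,y)\le V_i(x,y)+V_i(-x,y)=2\omega_i(x)+2(\alpha-1)\omega_i(y).
\]
This gives $V_1\le6D^2$ and $V_2\le16D^2$, so $V\le9D^2$.

\smallskip\noindent
\textbf{Part (b).} By the formula in \eqref{eq:stokes}, the claim survives
uniform limits of $f$, so assume $f$ is smooth. Any Hessian $H$ of $f_\gamma$
satisfies $\|Hh\|_2\le L\|h\|_p$ for all $h$. In particular, its rows have
Euclidean norm at most $L$.

Put $h=x-y$ and $\mu_i=|(y_i+th_i)/D|^{2-r}$ for $t\in[0,1]$. The sums below
run over the support of $h$, where all $\mu_i$ are positive except at finitely
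many $t$. We claim that
\begin{equation}\label{eq:hess}
\ip{h}{Hh}\le L\sum_i\frac{h_i^2}{\mu_i}=L\,\frac{d^2}{dt^2}\,\omega_1(y+th).
\end{equation}
If $r=p$, then $\sum_i\mu_i^{p/(2-p)}\le1$, and H\"older's inequality gives
$\ip h{Hh}\le L\|h\|_p^2\le L\sum_ih_i^2/\mu_i$. If $r=4/3$, then
$\sum_i\mu_i^2\le1$. As in Schur's test, the inequality
$2|h_ih_j|\le h_i^2\mu_j/\mu_i+h_j^2\mu_i/\mu_j$ gives
\[
\ip h{Hh}\le\sum_i\frac{h_i^2}{\mu_i}\sum_j|H_{ij}|\,\mu_j
\le L\sum_i\frac{h_i^2}{\mu_i}.
\]
By \eqref{eq:hess}, the $C^1$ function
$t\mapsto L\zeta^2\omega_1(y+th)-f_\gamma(z+t\zeta h)$ is convex on $[0,1]$.
At $t=1$ it lies above its tangent at $t=0$, which is (b).

\smallskip\noindent
\textbf{Part (c).} Let $G'$ be an independent copy of $G$, and let $\chi$ be
an independent uniform sign. Using convexity twice,
\[
\E\Phi(u+t(G-\E G))\le\E\Phi(u+t\chi(G-G'))\le\E\Phi(u+\chi bZ),
\qquad b=2ta .
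\]
Write $[u]=(\frac1d\sum_iu_i^{2m})^{1/(2m)}$, so that
$\Phi(u)=\frac12d^{2/q}[u]^2$. By scaling and continuity, assume $[u]=1$. The
binomial theorem gives
\[
\E_\chi[u+\chi bZ]^{2m}=\sum_{j=0}^m\binom mj b^{2j}S_j,\qquad
S_j=\frac{\binom{2m}{2j}}{\binom mj}\cdot\frac1d\sum_iu_i^{2m-2j}Z_i^{2j}.
\]
Here $S_0=1$, and $\frac1d\sum_iu_i^{2m-2j}\le1$ by Jensen's inequality. Also
\[
\frac{\binom{2m}{2j}}{\binom mj}
=\frac{(2m-1)(2m-3)\cdots(2m-2j+1)}{(2j-1)!!}\le\frac{(2m)^j}{(2j-1)!!}.
\]
By \eqref{eq:moments} and $(4l-3)(4l-1)\le(4l-2)^2$, we have
$\E Z_i^{4j}\le(4j-1)!!\le(2^j(2j-1)!!)^2$. Minkowski's inequality now gives
$(\E S_j^2)^{1/2}\le(4m)^j$. Hence
\[
W=\sum_{j=0}^m(8m)^{-j}S_j\qquad\text{satisfies}\qquad
W\ge1,\quad(\E W^2)^{1/2}\le2 .
\]
For $j\ge1$ we have $S_j\le(8m)^jW\le(8mW)^j$. So the binomial sum is at most
$(1+8mWb^2)^m$, and Jensen's inequality gives
$\E_\chi[u+\chi bZ]^2\le1+8mWb^2$. The Cauchy--Schwarz inequality in $e$ and
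Lemma~\ref{lem:circle} yield
\[
\E_{\chi,e}[u+\chi bZ]^2\le1+320\,m\,t^2M_2(\xi)^2 .
\]
Average over $\xi$ and multiply by $\frac12d^{2/q}$. \qed

\section{Proof of Proposition \ref{prop:false}}\label{app:false}
The Euclidean method is translation invariant, so the starting point need not
be the origin. Write $x=(x^{(1)},x^\perp)\in\R\times\R^{d-1}$ and take
$f(x)=x^{(1)}$. Throughout, $k\le N=\lfloor Kd^{1/4}D/\varepsilon\rfloor$ and
$d\to\infty$. Constants may depend on $p$, $\varepsilon$ and $K$.

\smallskip\noindent
\textbf{The case $p<2$.} Put $\nu=1/p-1/2\in(0,1/2]$ and $\tau=d^{-1/8}$. Take
the cone
\[
Q=\{x:\ \|x^\perp\|_2\le\tau x^{(1)},\ x^{(1)}\le1\},\qquad x_0=(1,0).
\]
Then $f^*=0$ and $1\le D\le3d^\nu$. Thus $N=\mathcal O(d^{3/4})$ and
$B_k=\mathcal O(d^{3/4-\nu}\ln d)$. We show that, with probability $1-o(1)$,
no iterate leaves the base $\{x^{(1)}=1\}$.

Consider the first inner step towards a point $v$ outside the base. Say it
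starts from $u$ in iteration $k$, and put $c=g_k+\eta_k(u-y_{k-1})$ and
$S=g_k^{(1)}$. Both $u$ and $y_{k-1}$ lie in the base, so $c^{(1)}=S$ and
$\|c-g_k\|_2\le2\tau\eta_k$. The minimum of $\ip c\cdot$ over the section of
$Q$ at height $t$ is $t(S-\tau\|c^\perp\|_2)$. Since $v$ is a minimizer below
the base, $\tau\|c^\perp\|_2\le S$ and $\ip cv=0$. The stopping test failed,
so $\beta_k<\ip cu\le2S$. As $\eta_k/\beta_k\le4(k+1)/D^2=\mathcal O(d^{1/4})$,
we obtain
\begin{equation}\label{eq:escape}
0<\|g_k\|_2\le S\Big(1+\frac1\tau+\frac{4\tau\eta_k}{\beta_k}\Big)
\le Cd^{1/8}g_k^{(1)}
\end{equation}
for a constant $C$.

It remains to show that \eqref{eq:escape} has probability $\mathcal O(1/d)$
for each $k$. We have $g_k=\frac d{B_k}\sum_ie_i^{(1)}e_i$. Put
$X=\sum_i(e_i^{(1)})^2$ and $Y=\|\sum_ie_i^{(1)}e_i^\perp\|_2^2$. By
\eqref{eq:moments} and Minkowski's inequality, $(\E X^n)^{1/n}\le2nB_k/d$.
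Markov's inequality with a fixed integer $n>2/\nu$ gives
$X\le d^{-1/4-\nu/2}\le1/2$, except with probability $\mathcal O(1/d)$.

Condition on first coordinates that satisfy this bound. The directions of the
$e_i^\perp$ are independent and uniform, so their pairwise inner products are
centred and uncorrelated, with variance $1/(d-1)$. Thus $Y$ has mean
$\bar Y\ge X/2$ and variance at most $2\bar Y^2/(d-1)$. By Chebyshev's
inequality, $Y\ge X/4$ except with probability at most $8/(d-1)$. In that case
\[
g_k^{(1)}/\|g_k\|_2\le X/\sqrt Y\le2\sqrt X=o(d^{-1/8}),
\]
which contradicts \eqref{eq:escape}. A union bound over $k\le N$ gives
$\E f(x_k)\ge1-o(1)$, uniformly in $k$.

\smallskip\noindent
\textbf{The case $p>2$.} Let $\mathbf 1$ be the all-ones vector, and take
$Q=\{t\mathbf 1:0\le t\le1\}$ and $x_0=\mathbf 1$. Then $f^*=0$, $D=d^{1/p}$
and $N=o(d^{3/4})$. Write $y_k=t_k\mathbf 1$. Since CG never increases
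$\varphi$,
\[
|t_k-t_{k-1}|\le2|\ip{g_k}{\mathbf 1}|/(\eta_kd).
\]
One sample of $\ip{G}{\mathbf 1}$ has mean $1$ and, by \eqref{eq:moments} and
the Cauchy--Schwarz inequality, second moment at most $3d$. So
$\E|\ip{g_k}{\mathbf 1}|\le1+\sqrt{3d/B_k}=\mathcal O(1+d^{2/p}k^{-3/2})$, and
\[
\E\sum_{k\le N}|t_k-t_{k-1}|
=\mathcal O\big(d^{-3/2}(N^2+d^{2/p}\sqrt N)\big)=o(1).
\]
Each $x_k$ is a convex combination of $y_0,\dots,y_k$, so again
$\E f(x_k)\ge1-o(1)$, uniformly in $k$. \qed
\end{document}
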